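\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\para}[1]{\medskip\noindent{\bf #1}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\title{The Exact Mixing Threshold for Large Deviations of Stochastic Gradient Algorithms with Correlated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which strong mixing rates guarantee a large deviation principle for a decreasing step size stochastic gradient algorithm, or for the sample mean of its noise. A rate $a(k)$ does so if and only if $\sum_k 1/\log(1/a(k))<\infty$. Whenever the series diverges, we construct a binary noise for which escape probabilities are exponentially small but have no exponent. This closes the gap left by Bryc and Dembo (1996), and shows that even mixing at rate $k^{-k}$ is not enough.
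\end{abstract}

\section{Introduction}

This paper concerns the probability that a stochastic gradient algorithm leaves a neighborhood of the minimizer late in its run. A concentration inequality bounds this probability by $e^{-h_0n}$. Large deviations theory aims to identify it as $e^{-(h+o(1))n}$, so that algorithms and data sources can be compared through the exponent $h$.

For correlated noise, the existence of $h$ is usually obtained by assuming that a scaled logarithmic moment generating function converges, or by imposing Markov structure; see \cite{F78,DK89,KY03,HLNW25}. Yin and Krishnamurthy \cite{YK24} base their finite sample analysis on mixing rates alone. They then appeal to a large deviation principle for mixing noise to study escape times, and compute the required limit for Gaussian noise. This raises a question: which mixing rates guarantee that an escape exponent exists?

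We answer this question for strong mixing and for absolute regularity. The answer is the convergence of a single series, with no regularity assumption on the rate beyond monotonicity. The main work is to prove necessity, which to our knowledge was open even for sample means.

Let $G\subset\R^d$ be compact and convex, let $[\cdot]_G$ be the Euclidean projection onto $G$, and let $\theta^*\in G$ minimize the expected cost $\E\, C(\theta,\xi_0)$. We start the algorithm from $\theta^*$ at iteration $n$:
\begin{equation}\label{eq:sgd}
\theta_n=\theta^*,\qquad \theta_{k+1}=[\theta_k-\epsilon_k\nabla C(\theta_k,\xi_k)]_G,\qquad \epsilon_k=\frac{c_0}{k+1},\quad k\ge n.
\end{equation}
Let $\theta^n(\cdot)$ be the piecewise linear path with $\theta^n(k/n)=\theta_k$. Its escape time from the ball of radius $\rho$ is
\[
\tau^n_\rho=\inf\{u\ge1:\|\theta^n(u)-\theta^*\|\ge\rho\}.
\]
The gain $c_0>0$ and a horizon $U>1$ are fixed throughout. The usual interpolated time is $c_0\log u$.

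\section{Assumptions}

For a stationary sequence $(\xi_k)_{k\in\Z}$ with values in a Polish space, let
\[
\alpha(k)=\sup\{|\PP(A\cap B)-\PP(A)\PP(B)|:A\in\sigma(\xi_j,j\le0),\ B\in\sigma(\xi_j,j\ge k)\}.
\]
Let $\beta(k)$ be the total variation distance (the supremum over events) between the joint law of $((\xi_j)_{j\le0},(\xi_j)_{j\ge k})$ and the product of its two marginals. Then $\alpha(k)\le\beta(k)$; see \cite{Br05} for background. A \emph{rate} is a nonincreasing sequence $a(k)\in(0,1)$, $k\ge1$. We write
\[
r(k)=\log(1/a(k)).
\]

\begin{description}
\item[(A1)] The gradient $\nabla C(\theta,x)$ is measurable in $x$. As a function of $\theta\in G$ it is bounded by a constant $K_0$ and is $K_0$-Lipschitz, uniformly in $x$.
\item[(A2)] The noise $(\xi_k)$ is stationary and $\alpha(k)\le a(k)$ for all $k\ge1$.
\item[(A3)] $\sum_{k\ge1}1/r(k)<\infty$.
\end{description}

\begin{rem}
(a) Convexity of the cost is not assumed. Our counterexamples have a scalar quadratic cost.

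(b) Random elements $Y_n$ satisfy a \emph{large deviation principle} (LDP) if there is a lower semicontinuous $I$ with values in $[0,\infty]$ such that, for open $O$ and closed $F$,
\[
\liminf_n\tfrac1n\log\PP(Y_n\in O)\ge-\inf_OI,\qquad
\limsup_n\tfrac1n\log\PP(Y_n\in F)\le-\inf_FI .
\]
On a compact metric space it suffices to check the following \emph{local criterion}: for every $y$, both the upper and the lower limit of $\frac1n\log\PP(Y_n\in O)$ tend to $-I(y)$ as $O$ shrinks to $y$ along a base of neighborhoods \cite[Theorem 4.1.11]{DZ98}.
\end{rem}

\section{Main result}

We begin with the known sufficient condition, which is essentially due to Bryc and Dembo \cite{BD96}. We include a short proof of the version we need. It uses the following theorem of de Bruijn and Erd\H os \cite{dBE52}. If $u_n\ge0$ and $u_{n+m}\le u_n+u_m+e(n+m)$, where $e\ge0$ is nondecreasing and $\sum_n e(n)/n^2<\infty$, then $u_n/n$ converges.

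\begin{prop}\label{prop:BD}
Assume {\rm (A2)} and {\rm (A3)}. Let $Y_k=Y(\xi_k)$ take values in a compact convex subset $\cK$ of a Banach space. Then $n^{-1}\sum_{k=1}^nY_k$ satisfies an LDP with a convex rate function $I$.
\end{prop}

\begin{proof}
Put $\ell(x)=\min\{k:r(k)\ge x\}$. Since $\ell(x)-1=\#\{k:r(k)<x\}$, (A3) gives $\int_1^\infty\ell(x)x^{-2}dx<\infty$. Let $\Delta$ be the diameter of $\cK$ and $S_n=Y_1+\dots+Y_n$. For $\lambda>0$ and $f\in\cK$ set
\[
u_n(f)=-\log\E e^{-\lambda\|S_n-nf\|}\in[0,\lambda\Delta n].
\]
Shift the last $m$ summands of $S_{n+m}$ forward by $\ell=\ell(\lambda\Delta(n+m)+1)$ places. This changes the sum by at most $\Delta\ell$. Two $[0,1]$-valued functions of the resulting two stretches have covariance at most $\alpha(\ell)\le e^{-\lambda\Delta(n+m)-1}$ in absolute value. Therefore
\[
u_{n+m}\Big(\frac{nf+mf'}{n+m}\Big)\le u_n(f)+u_m(f')+\lambda\Delta\ell+1 .
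\]
Taking $f=f'$ shows that $u(f,\lambda)=\lim u_n(f)/n$ exists. It is Lipschitz in $f$, and taking $n=m$ shows that it is convex. Put $I=\sup_\lambda u(\cdot,\lambda)$. The local criterion follows from
\[
e^{-u_n(f)}-e^{-\lambda\delta n}\le\PP(\|S_n/n-f\|<\delta)\le e^{\lambda\delta n-u_n(f)}.\qedhere
\]
\end{proof}

Our main result is that (A3) cannot be weakened at all.

\begin{theorem}\label{thm:main}
For every rate $a$, the following are equivalent.
\begin{itemize}
\item[\rm(a)] $\sum_k1/\log(1/a(k))<\infty$.
\item[\rm(b)] The sample means of every bounded real sequence satisfying {\rm(A2)} obey an LDP.
\item[\rm(c)] Whenever {\rm(A1)} and {\rm(A2)} hold, the paths $\theta^n(\cdot)$ obey an LDP in the uniform topology on $[1,U]$.
\item[\rm(d)] Whenever {\rm(A1)} and {\rm(A2)} hold, the escape exponent $\lim_n-\frac1n\log\PP(\tau^n_\rho\le U)$ exists in $[0,\infty]$ for all but countably many $\rho>0$.
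\end{itemize}
The equivalence remains true if {\rm(b)--(d)} are restricted to $\{0,1\}$-valued noise with $\beta(k)\le a(k)$, to $G=[0,1]$, and to $C(\theta,x)=(\theta-x)^2/2$.
\end{theorem}

Necessity comes from the next theorem, which says that the exponent can oscillate by an arbitrarily large factor.

\begin{theorem}\label{thm:example}
Suppose that $\sum_k1/r(k)=\infty$, and let $\gamma\in(0,1)$ and $H>0$. There are a stationary $\{0,1\}$-valued sequence $X$ and integers $n_1<N_1<n_2<N_2<\cdots$ such that $\E X_0\le\gamma$, $\beta_X(k)\le a(k)$ for all $k\ge1$, and the sums $S_n=X_1+\dots+X_n$ satisfy
\begin{align}
\PP(S_{n_m}=n_m)&\ge e^{-7n_m}&&\text{for all }m,\label{eq:big}\\
\PP(S_{N_m}\ge\gamma N_m)&\le e^{-HN_m}&&\text{for all }m,\label{eq:small}\\
\PP(S_n\ge\gamma n)&\le e^{-\gamma n/48}&&\text{for all }n.\label{eq:all}
\end{align}
\end{theorem}

By \eqref{eq:all}, these deviations are exponentially unlikely at every sample size. What fails is the existence of an exponent.

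\begin{corollary}
Let $a(k)=\exp\{-k\log k\,(\log\log k)^s\}$ for large $k$. Then {\rm(b)--(d)} hold if and only if $s>1$. In particular, some stationary binary sequence has $\beta(k)\le k^{-k}$ for all $k$, and its sample means satisfy no LDP.
\end{corollary}

\begin{proof}
The series $\sum1/(k\log k\,(\log\log k)^s)$ converges exactly when $s>1$.
\end{proof}

The closest earlier work is \cite{BD96}. It proves the LDP for empirical measures at strong mixing rates $\exp\{-k(\log k)^{1+\delta}\}$, and gives Doeblin chains, which mix exponentially fast, for which the LDP fails; see also \cite{BJV91}. The rates in between were left undecided. For uniform ($\phi$-) mixing, every superexponential rate suffices \cite{B92}. Theorem~\ref{thm:main} shows that strong mixing has a different threshold. F\"uredi and Ruzsa \cite{FR20} showed that the de Bruijn--Erd\H os condition is sharp for numerical sequences. Here the oscillation has to be realized by a stationary process.

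Theorem~\ref{thm:example} is proved in Section~\ref{sec:proof}, and Theorem~\ref{thm:main} in Section~\ref{sec:escape}.

\section{Proof of Theorem~\ref{thm:example}}\label{sec:proof}

In this section $\sum1/r(k)=\infty$. For integers $b\ge2$ and $c\ge1$, this implies
\begin{equation}\label{eq:cond}
\sum_{j\ge1}\frac{b^j}{b^j+r(cb^j)}=\infty .
\end{equation}
Indeed, the terms with $cb^j\le k<cb^{j+1}$ contribute at most $cb^{j+1}/r(cb^j)$ to the original series, and $\sum x_j=\infty$ implies $\sum x_j/(1+x_j)=\infty$ for positive $x_j$.

Let $\beta^*(k)$ be the total variation distance from the joint law in the definition of $\beta(k)$ to the set of all product measures. It is nonincreasing in $k$. Comparing marginals gives $\beta(k)\le3\beta^*(k)$.

\para{The Building Block.}
For every $\eta\in(0,1/2)$ we shall construct a stationary binary sequence $Z$ and integers $N>n\ge1/\eta$ with three properties.
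\begin{itemize}
\item \emph{Property 1.} $\beta_Z(k)\le\eta\,a(k)$ for all $k\ge1$.
\item \emph{Property 2.} $\PP(Z_1=\dots=Z_n=1)\ge e^{-7n}$.
\item \emph{Property 3.} $Z_t\le\zeta_t+R_t$, where $\zeta$ and $R$ are independent stationary binary sequences, $\zeta$ is i.i.d.\ with mean at most $\eta$, and
\[
\sum_{t=1}^mR_t\le\eta m\ \text{ w.p.1 for }m\ge N,\qquad
\E\exp\Big(\frac1{24}\sum_{t=1}^mR_t\Big)\le e^{\eta m}\ \text{ for }m\ge1.
\]
\end{itemize}
Thus one burst of length $n$ is fairly cheap, but such bursts cannot fill a longer window. Note that $\E Z_0\le2\eta$.

We first deduce the theorem from these properties. Choose $\bar\eta\in(0,\gamma/96]$ with $2\bar\eta^{\gamma/2}\le e^{-H-1}$. Take independent building blocks $Z^m$ with parameters $\eta_m,n_m,N_m$, where
\[
\eta_1=\bar\eta/2,\qquad \eta_{m+1}=\min\{\eta_m/2,\ e^{-HN_m}/(8N_m)\}.
\]
Then $\sum\eta_m\le\bar\eta$ and $n_{m+1}>N_m$. Put $X_t=\max_mZ^m_t$. Total variation is subadditive over independent components, so $\beta_X\le\sum_m\beta_{Z^m}\le a$. Also $\E X_0\le2\bar\eta\le\gamma$. Property 2 gives \eqref{eq:big}. Property 3 and independence give $\E e^{S_n/24}\le e^{2\bar\eta n}$, hence \eqref{eq:all}.

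For \eqref{eq:small}, the probability that some $Z^l$ with $l>m$ has a one in $[1,N_m]$ is at most $4\eta_{m+1}N_m\le e^{-HN_m}/2$. Outside this event,
\[
S_{N_m}\le\bar\eta N_m+\sum_{t=1}^{N_m}\max_{l\le m}\zeta^l_t .
\]
The last sum is binomial with success probability at most $\bar\eta$. It reaches $\gamma N_m/2$ with probability at most $(2\bar\eta^{\gamma/2})^{N_m}\le e^{-HN_m}/2$. This proves \eqref{eq:small}.

It remains to construct $Z$. We shall place bursts inside the long runs of ones of an auxiliary sequence $W$. This sequence looks like fair coin tossing on short windows, but its long runs occupy only a small part of every long window.

\para{Making Bursts Cheap.}
We add signed corrections to a Bernoulli law. Each correction vanishes when a short stretch of coordinates is summed out.

Let $L_0=1$, and let $L_j$ be a positive multiple of $2^j$ for $1\le j\le J_0$. Let $\kappa_0>6$ and $\kappa_j=\kappa_{j-1}-2^j/L_j$, and suppose that $\kappa_{J_0-1}>6\ge\kappa_{J_0}$. A \emph{tile of type $j$} is an interval of $L_j$ sites. A tile of type $0$ carries the Bernoulli law $\sigma_0$ with mean $p=2e^{-\kappa_0}$. A tile of type $j\ge1$ is divided into \emph{cells} of length $2^j$ and carries the signed measure
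\[
\sigma_j=2e^{-\kappa_jL_j}\bigotimes_{\text{cells}}\big(\delta_{11\cdots1}-\delta_{00\cdots0}\big).
\]
Let $\pi_m$ be the sum, over all tilings of $[1,m]$, of the tensor product of the measures carried by the tiles.

\begin{lemma}\label{lem:fill}
$\pi_m$ is a probability measure on $\{0,1\}^m$, and $\pi_m(11\cdots1)\ge\exp(-6m-2^{J_0+1})$.
\end{lemma}

\begin{proof}
The total mass is one because $\sigma_j$ has mass zero for $j\ge1$. To prove positivity, fix a binary sequence $x$ and put $z_m=\pi_m(x_1\cdots x_m)$, $z_0=1$. Splitting off the last tile gives
\begin{equation}\label{eq:rec}
z_m=\sum_{j:L_j\le m}\sigma_j(x_{m-L_j+1}\cdots x_m)\,z_{m-L_j}.
\end{equation}
Call a tile \emph{good} if it has type $0$ or if $x\equiv1$ on it. Define its \emph{cost} as minus the logarithm of half its weight in \eqref{eq:rec}. A single zero costs at most $1$, and a tile of ones of type $j$ costs $\kappa_jL_j$.

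Tile a run of $\ell$ ones greedily with the types $j,j-1,\dots,0$, in this order. Fewer than $L_l$ sites are left for types below $l$. The total cost is therefore at most
\begin{equation}\label{eq:greedy}
\kappa_j\ell+\sum_{l=1}^j(\kappa_{l-1}-\kappa_l)L_l\le\kappa_j\ell+2^{j+1}.
\end{equation}

Let $g_m$ be the contribution of good tiles to \eqref{eq:rec}. We prove by induction that $z_m\ge g_m/2>0$. Assume this for the indices $1,\dots,m-1$. Then $g_m>0$, and every good tiling of $(m-L,m]$ with total cost $c$ gives
\begin{equation}\label{eq:iterate}
g_m/2\ge e^{-c}z_{m-L}.
\end{equation}
Consider a nonzero term of type $j$ in \eqref{eq:rec} that is not good. Then $x$ is constant on each cell of the tile, and is zero on $s\ge1$ cells. The ones form at most $s+1$ runs. By \eqref{eq:greedy} with $j-1$ in place of $j$, this interval has a good tiling of cost at most
\[
s2^j+\kappa_{j-1}(L_j-s2^j)+(s+1)2^j
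=\kappa_jL_j+(2s+2-\kappa_{j-1}s)2^j\le\kappa_jL_j-2^{j+1}.
\]
By \eqref{eq:iterate}, the term has absolute value at most $e^{-2^{j+1}}g_m$. These bounds sum to less than $g_m/2$, which completes the induction. The last assertion follows from \eqref{eq:greedy} and \eqref{eq:iterate} with $j=J_0$ and $L=m$.
\end{proof}

\para{Masks and Nested Partitions.}
A sequence is \emph{$1$-dependent} if its restrictions to any two index sets at distance greater than $1$ are independent. The next process is of the kind studied by Shearer \cite{S85} and by Aaronson, Gilat, Keane and de Valk \cite{AGKV89}.

\begin{lemma}\label{lem:mask}
For each integer $M\ge2$ there is a stationary binary sequence $V$, called an $M$-mask, such that for finite $A\subset\Z$,
\[
\PP(V\equiv1\text{ on }A)=4^{-|A|}\,\mathbf 1\{A\text{ contains no $M$ consecutive integers}\}.
\]
It is $1$-dependent and never has $M$ consecutive ones. Any $M-1$ consecutive values are independent Bernoulli$(1/4)$ variables.
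\end{lemma}

\begin{proof}
Inclusion--exclusion defines consistent, shift invariant signed weights $P(y)$ of binary words. We must show that they are nonnegative. Put $q_t=4^{-t}\mathbf 1\{t<M\}$, so that $q_{s+t}\le q_sq_t$. The prescribed function of $A$ factorizes across a missing site. Hence
\[
P(y01^t)=q_tP(y)-P(y1^{t+1}).
\]
We show $0\le P(y1^s)\le2q_sP(y)$ for all $s\ge0$, by induction on the number of zeros in $y$. This is clear if there are none. If it holds for $y$, the identity gives
\[
\tfrac12q_tP(y)\le P(y01^t)\le q_tP(y)\qquad(t\ge0).
\]
Thus $0\le P(y01^{t+s})\le q_sq_tP(y)\le2q_sP(y01^t)$, which is the claim for $y01^t$. The other assertions follow from the formula in the lemma.
\end{proof}

We also need random partitions whose boundaries carry no long range information. A periodic grid with a random shift would not be mixing.

Consider a Markov kernel that maps input sequences to output sequences and commutes with shifts. We say that it has \emph{range $\ell$} if the following holds whenever $t-s>2\ell$. Given the input, the outputs on $(-\infty,s]$ and $[t,\infty)$ are independent, and their laws depend only on the input on $(-\infty,s+\ell]$ and $[t-\ell,\infty)$, respectively. Ranges add under composition.

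We encode a partition of $\Z$ into intervals, called \emph{blocks}, by marking the first and last site of each block. Suppose all blocks have length at most $\ell$. Labeling consecutive blocks by an independent stationary $1$-dependent sequence is then a kernel of range $\ell$. So is resampling each block independently, from a law determined by the input on that block.

\begin{lemma}\label{lem:part}
There are an integer $D\ge6$ and jointly stationary nested partitions $\cP_0,\cP_1,\dots$ of $\Z$ with the following properties. The blocks of $\cP_0$ are singletons. The blocks of $\cP_j$ have lengths in $[4^j,3\cdot4^j]$. The sequence $\cP_{\le j}=(\cP_0,\dots,\cP_j)$ is obtained from $\cP_{\le j-1}$ by a kernel of range $D4^j$.
\end{lemma}

\begin{proof}
Holroyd and Liggett \cite{HL16} proved that there is a stationary $1$-dependent sequence with values in $\{1,2,3,4\}$ whose neighboring values always differ. Label the blocks of $\cP_{j-1}$ by a fresh copy of it. Start a new group at each block whose label exceeds both neighboring labels. Each group has between $2$ and $6$ blocks. Repeat the operation on the groups. The resulting intervals have between $4$ and $36$ blocks, so their lengths lie in $[4^j,27\cdot4^j]$.

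Within each interval, join blocks from left to right and close a piece as soon as its length reaches $4^j$. Attach any remainder to the last piece. The pieces have lengths between $4^j$ and $2\cdot4^j+3\cdot4^{j-1}$, and they form $\cP_j$. Each operation has range at most an absolute constant times $4^j$.
\end{proof}

We call the blocks of $\cP_j$ \emph{$j$-blocks}. By composition, the restrictions of $\cP_{\le j}$ to two opposite half-lines at distance greater than $4D4^j$ are independent.

\para{Keeping Long Runs Sparse.}
The following proposition is the central step.

\begin{prop}\label{prop:source}
For every $\delta\in(0,1/2)$ there is an integer $L_*=L_*(\delta)$ with the following property. For every integer $M\ge3$ there are a stationary binary sequence $W$ and an integer $N$ such that:
\begin{itemize}
\item[\rm(i)] any $M-1$ consecutive values of $W$ are independent fair bits;
\item[\rm(ii)] $\PP(W_1=\dots=W_L=1)\le e^{-L/12}$ for $L\ge L_*$;
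\item[\rm(iii)] if $R_t$ indicates that $t$ lies in a run of at least $L_*$ ones of $W$, then $\sum_{t=1}^mR_t\le8\delta m$ w.p.1 for $m\ge N$, and $\E\exp(\frac1{24}\sum_{t=1}^mR_t)\le e^{\delta m}$ for $m\ge1$;
\item[\rm(iv)] $\beta_W^*(k)\le\delta\,a(2k)$ for all $k\ge1$.
\end{itemize}
\end{prop}

\begin{proof}
\emph{Step 1: construction.} Choose $i$ with $\delta4^i\ge80D$ and put $L_*=12\cdot4^i$. For $j>i$ let
\begin{equation}\label{eq:Mj}
M_j=M+\Big\lceil\frac{12\,[\,r(28D4^j)+j+\log(1/\delta)\,]}{\delta4^j}\Big\rceil .
\end{equation}
By \eqref{eq:cond}, we can choose $J>i$ with
\begin{equation}\label{eq:J}
\sum_{j=i+1}^J1/M_j\ge11/\delta .
\end{equation}

Condition on $\cP_{\le J}$. For a binary word $x$ on a union of $i$-blocks, let $\wt(x)$ be the total length of the $i$-blocks on which $x\equiv1$. A word on a $j$-block $B$, $j>i$, is \emph{heavy} if $\wt(x)>\delta|B|$, and \emph{light} otherwise.

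We define laws on blocks from the bottom up. For an $i$-block $B$, let $\nu_B$ be uniform on $\{0,1\}^B$. For a $j$-block $B$ with $j>i$, let $\mu_B$ be the product of the laws $\nu_{B'}$ over the $(j-1)$-blocks $B'\subset B$, and put
\[
\nu_B=4\mu_B(\,\cdot\cap\text{heavy})+\big(1-4\mu_B(\text{heavy})\big)\,\mu_B(\,\cdot\mid\text{light}).
\]
We check inductively that $\nu_B$ is a probability measure with $\nu_B\le4\mu_B$. The block $B$ contains at most $4^{-i}|B|/3$ blocks of levels $i+1,\dots,j$. So $4\mu_B$ is at most $2^{4^{-i}|B|}$ times the uniform law. Under the uniform law, each $i$-block contributes a factor at most $2$ to the mean of $2^{\wt/2}$. Thus $4\int2^{\wt/2}d\mu_B\le2^{2\cdot4^{-i}|B|}$. Markov's inequality gives $4\mu_B(\text{heavy})\le1$, as required. We also obtain, for blocks of every level from $i$ to $J$,
\begin{equation}\label{eq:nu}
\int2^{\wt/2}\,d\nu_B\le2^{2\cdot4^{-i}|B|}.
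\end{equation}

We now sample from the top down. Draw $x^J$ from the product of the laws $\nu_B$ over all $J$-blocks. For $j=J,\dots,i+1$, obtain $x^{j-1}$ from $x^j$ by the following \emph{repair}. Label the $j$-blocks by a fresh $M_j$-mask. On every $j$-block $B$ that is heavy and has label $0$, replace the word by an independent sample from $\mu_B(\cdot\mid\text{light})$. Finally put $W=x^i$. Unconditionally, $W$ is stationary.

We shall use three facts about a repair.
\begin{itemize}
\item As a kernel from $(\cP_{\le j},x^j)$ to $(\cP_{\le j-1},x^{j-1})$, it has range $6\cdot4^j\le D4^j$.
\item It never increases $\wt$ on a union of $j$-blocks.
\item A word with law $\nu_B$ and an independent Bernoulli$(1/4)$ label is turned into a word with law $\mu_B$.
\end{itemize}

\emph{Step 2: a moment bound, and {\rm(i), (ii)}.} The last fact and downward induction give the following statement, conditionally on the partitions.
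\begin{quote}
$(*)$ If an interval $Q$ meets fewer than $M$ blocks of each level in $(l,J]$, then $x^l$ has law $\bigotimes\nu_B$ on the $l$-blocks that meet $Q$.
\end{quote}
Taking $l=i$ proves (i).

Now let the interval $Q$ be a union of $j$-blocks, $i\le j\le J$. Let $l$ be the largest level in $[j,J]$ with $4^l\le|Q|$, and let $Q'$ be the union of the $l$-blocks meeting $Q$. Then $|Q'|\le7|Q|$, and $Q$ meets at most two blocks of each level in $(l,J]$. Also $\wt(x^j_Q)\le\wt(x^l_{Q'})$. By $(*)$ and \eqref{eq:nu},
\begin{equation}\label{eq:moment}
\E\big[2^{\wt(x^j_Q)/2}\,\big|\,\cP_{\le J}\big]\le2^{14\cdot4^{-i}|Q|}\le2^{\delta|Q|/4}.
\end{equation}
In an interval of length $L\ge L_*$, the complete $i$-blocks cover an interval $Q$ with $|Q|\ge L-6\cdot4^i\ge L/2$. By \eqref{eq:moment}, the conditional probability that $W\equiv1$ on $Q$ is at most $2^{-|Q|/4}\le2^{-L/8}\le e^{-L/12}$. This proves (ii).

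\emph{Step 3: proof of {\rm(iii)}.} Among any $M_j$ consecutive $j$-blocks, one has label $0$. That block is light after the repair at level $j$, and it stays light. In this step, ``light'' refers to the final sequence $W$.

Let the interval $Q$ be a union of $J$-blocks. Let $F$ be the set of its sites that lie in no light block of any level in $(i,J]$. The maximal light blocks are disjoint, so $\wt(W_Q)\le\delta|Q|+|F|$.

Call the maximal intervals of $Q\setminus F$ \emph{holes}, and let $h_j$ be the number of holes of length at least $4^j$. Removing these holes from $Q$ leaves at most $h_j+1$ intervals, which cover $F$. None contains a light $j$-block, so each has length at most $3(M_j+1)4^j\le4M_j4^j$. Hence
\[
\frac{|F|}{4M_j}\le(h_j+1)4^j .
\]
A hole of length $\ell$ contributes at most $4\ell/3$ to $\sum_jh_j4^j$. Also $\sum_{j\le J}4^j\le4|Q|/3$. Summing over $j$ and using \eqref{eq:J} gives $|F|\le\delta|Q|$. Therefore
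\begin{equation}\label{eq:sparse}
\wt(W_Q)\le2\delta|Q|\quad\text{w.p.1.}
\end{equation}

Suppose an interval $Q$ is a union of $i$-blocks and contains $[1-L_*,m+L_*]$. Each $t\in[1,m]$ with $R_t=1$ lies in a maximal run of $W_Q$ of length at least $L_*$. At least half of such a run is covered by complete $i$-blocks. Thus
\begin{equation}\label{eq:Rwt}
\sum_{t=1}^mR_t\le2\wt(W_Q).
\end{equation}
For $m\ge N:=2L_*+6\cdot4^J$, we can take $Q$ to be a union of $J$-blocks with $|Q|\le2m$. Then \eqref{eq:sparse} gives the first assertion of (iii).

For $m\ge L_*$, we can take $Q$ to be a union of $i$-blocks with $|Q|\le4m$. The second assertion then follows from \eqref{eq:moment} and \eqref{eq:Rwt}. For $m<L_*$, the sum is nonzero with probability at most $2L_*e^{-L_*/12}$, by (ii). Its exponential moment is therefore at most $1+2L_*e^{-L_*/24}\le1+2304/L_*\le1+\delta$.

\emph{Step 4: a comparison process.} Fix $k\ge1$. Let $j_*$ be the largest $j\in(i,J]$ with $14D4^j\le k$, and put $j_*=i$ if there is none. Set $T_j=4D4^j$. Call a $j$-block \emph{left} if it lies in $(-\infty,-T_j]$, \emph{right} if it lies in $[T_j,\infty)$, and \emph{middle} otherwise. There are between $1$ and $8D+1$ middle $j$-blocks.

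At each level $j>j_*$, change the labels as follows. Use one $M_j$-mask on the left blocks, another on the right blocks, and i.i.d.\ Bernoulli$(1/4)$ labels on the middle blocks, all independently. Denote the resulting sequences by $\tilde x^j$, and put $\tilde W=\tilde x^i$.

To compare $W$ and $\tilde W$, make these changes one level at a time, in increasing order. When level $j$ is changed, $(\cP_{\le J},x^j)$ still has its original law. Condition on it. Only the labels of heavy blocks affect the repair. By the formula in Lemma~\ref{lem:mask}, the old and new labels have the same law on the heavy blocks, unless some $M_j$ consecutive heavy blocks include a middle block.

There are at most $8D+M_j\le10DM_j$ positions for such a string. By \eqref{eq:moment}, each occurs with probability at most $2^{-\delta M_j4^j/4}$. Since $\delta4^j\ge80D$, the change at level $j$ moves the law of the output by at most
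\[
10DM_j\,2^{-\delta M_j4^j/4}\le2^{-\delta M_j4^j/8}\le e^{-\delta M_j4^j/12}\le\delta e^{-j}a(28D4^j)
\]
in total variation; the last step uses \eqref{eq:Mj}. For $j>j_*$ we have $28D4^j>2k$. So the laws of $W$ and $\tilde W$ are within $\delta\,a(2k)$ of each other.

\emph{Step 5: the comparison process splits.} We prove the following for $j=J,\dots,j_*$.
\begin{quote}
$(**)$ Given $\cP_{\le j}$, the restrictions of $\tilde x^j$ to the left, middle and right $j$-blocks are independent. The middle law is $\bigotimes\nu_B$. The left law depends only on $\cP_{\le j}$ on $(-\infty,-T_j]$, and the right law only on $\cP_{\le j}$ on $[T_j,\infty)$.
\end{quote}
This is clear for $j=J$. Assume it for some $j>j_*$. The modified repair acts independently on the three regions and preserves the stated dependence of the outer laws. It turns the middle law into $\bigotimes\mu_B$, which is the product of the $\nu_{B'}$ over the $(j-1)$-blocks in that region. These include all middle $(j-1)$-blocks. Each of the others is left or right at level $j-1$, and we attach it to the corresponding outer region.

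Given $\cP_{\le j}$, the three new regions are independent, and the new middle law does not involve $\cP_j$. The new left law depends only on $\cP_{\le j}$ on $(-\infty,-T_j]$ and on $\cP_{\le j-1}$ on $(-\infty,-T_{j-1}]$. The same holds on the right.

Now average over $\cP_j$ given $\cP_{\le j-1}$. By Lemma~\ref{lem:part}, its restrictions to $(-\infty,-T_j]$ and $[T_j,\infty)$ are conditionally independent. Since $T_j-D4^j\ge T_{j-1}$, their conditional laws depend only on $\cP_{\le j-1}$ on $(-\infty,-T_{j-1}]$ and $[T_{j-1},\infty)$, respectively. This proves $(**)$ for $j-1$.

The restrictions of $\cP_{\le j_*}$ to $(-\infty,-T_{j_*}]$ and $[T_{j_*},\infty)$ are independent. If $j_*=i$, the middle region consists of independent fair bits. So $(**)$ shows that the restrictions of $\tilde W$ to $(-\infty,0]$ and $[1,\infty)$ are independent.

If $j_*>i$, then $(**)$ shows that the restrictions of $(\cP_{\le j_*},\tilde x^{j_*})$ to $(-\infty,-5D4^{j_*}]$ and $[5D4^{j_*},\infty)$ are independent. The remaining repairs have total range at most $2D4^{j_*}$. So the restrictions of $\tilde W$ to $(-\infty,-7D4^{j_*}]$ and $[7D4^{j_*},\infty)$ are independent.

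In both cases the two half-lines are at distance at most $k$. Step 4 and the stationarity of $W$ give (iv).
\end{proof}

\noindent\emph{Proof of Properties 1--3.}
Put $\delta=\eta/8$ and $L_*=L_*(\delta)$. For $j\ge1$, let $L_j$ be the smallest multiple of $2^j$ that is at least
\[
\max\big\{L_*,\ 24\,[\,r(2^{j+2})+j+\log(48/\delta)\,]\big\}.
\]
Then $\sum2^j/L_j=\infty$ by \eqref{eq:cond}, and
\begin{equation}\label{eq:Lj}
2L_je^{-L_j/12}\le48e^{-L_j/24}\le\delta e^{-j}a(2^{j+2}).
\end{equation}
Choose $\kappa_0>6$ with $p=2e^{-\kappa_0}\le\eta$. By divergence there is a first index $J_0$ with $\kappa_{J_0}\le6$, so Lemma~\ref{lem:fill} applies. Choose $n\ge1/\eta$ so large that
\[
2^{-n-2}\exp(-6n-2^{J_0+1})\ge e^{-7n}.
\]
Take $W$, $R$ and $N$ from Proposition~\ref{prop:source} with $M=n+3$, and increase $N$ if necessary so that $N>n$.

Set $Z_t=0$ where $W_t=0$. Fill the maximal runs of ones of $W$ independently, using $\pi_m$ on a run of length $m$. These runs are finite by (ii), and $Z$ is stationary.

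For $m<L_*$, the law $\pi_m$ is i.i.d.\ Bernoulli$(p)$. We may therefore fill the short runs from one i.i.d.\ sequence $\zeta$ independent of $W$. Then $Z\le\zeta+R$, and (iii) gives Property 3. By (i), the interval $[1,n]$ is a maximal run of $W$ with probability $2^{-n-2}$. Lemma~\ref{lem:fill} then gives Property 2.

For Property 1, fix $k\ge1$ and put $s=\lfloor k/4\rfloor$, $t=k-s$. Define $Z^\circ$ in the same way as $Z$, after first cutting the runs of $W$ between $s$ and $s+1$ and between $t-1$ and $t$. Given $W$, the restrictions of $Z^\circ$ to $(-\infty,0]$ and $[k,\infty)$ are independent. Their laws depend only on $W$ on $(-\infty,s]$ and $[t,\infty)$, respectively. By (iv), their joint law is within $\beta_W^*(t-s)\le\delta a(k)$ of the set of product measures.

The conditional laws of $Z$ and $Z^\circ$ differ only through tilings in which some tile crosses a cut. Such a tile has a type $j\ge1$, contains $s$ or $t$, and lies in a run of $W$. If $2^j\le s$, its cell containing that site lies in $[1,k-1]$. The contribution of the tiling then vanishes when the coordinates in $[1,k-1]$ are summed out.

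Otherwise $2^{j+2}>k$. By (ii) and \eqref{eq:Lj}, the probability that a run of $W$ can hold such a tile is at most
\[
\sum_{j:\,2^{j+2}>k}2L_je^{-L_j/12}\le\delta\,a(k).
\]
Outside this event, $Z$ and $Z^\circ$ have the same conditional law on $(-\infty,0]\cup[k,\infty)$. Hence $\beta_Z(k)\le3\beta_Z^*(k)\le6\delta a(k)\le\eta a(k)$. This proves Property 1 and completes the proof of Theorem~\ref{thm:example}. \hfill$\square$

\section{Escape Times}\label{sec:escape}

We now return to the algorithm and prove Theorem~\ref{thm:main}. The passage from sample means to paths follows familiar lines; compare \cite{F78,DZa95}. No differentiability of a limiting moment generating function is needed.

Let $\cK$ be the set of functions $f:G\to\R^d$ that are bounded by $K_0$ and $K_0$-Lipschitz. It is convex and compact in the uniform norm. Under (A1), $Y_k=\nabla C(\cdot,\xi_k)$ belongs to $\cK$. For a measurable control $u\mapsto f_u\in\cK$, consider Lipschitz paths $\phi:[1,U]\to G$ with $\phi(1)=\theta^*$ such that, for almost every $u$,
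\begin{equation}\label{eq:vi}
\Big\langle\dot\phi(u)+\frac{c_0}{u}f_u(\phi(u)),\ \phi(u)-z\Big\rangle\le0\quad\text{for all }z\in G.
\end{equation}
In the interior of $G$ this is the equation $\dot\phi=-c_0f_u(\phi)/u$.

\begin{prop}\label{prop:path}
Assume {\rm(A1)--(A3)}, and let $I$ be the rate function of Proposition~\ref{prop:BD} for $(Y_k)$. Then $\theta^n(\cdot)$ satisfies an LDP with rate function
\[
S(\phi)=\inf\Big\{\int_1^UI(f_u)\,du:\ \phi(1)=\theta^*,\ (\phi,f)\text{ satisfies \eqref{eq:vi}}\Big\}.
\]
\end{prop}

\begin{proof}
Let $\cA$ be the set of paths $F$ on $[1,U]$ with $F(1)=0$ whose difference quotients all lie in $\cK$. It is compact in the uniform norm and contains $F_n(u)=\int_1^uY_{\lfloor nv\rfloor}dv$. We first prove an LDP for $F_n$.

Fix $F\in\cA$. Divide $[1,U]$ into $q=2^m$ intervals of length $h$, and let $f^1,\dots,f^q$ be the difference quotients of $F$ on them. Consider the event that each corresponding quotient of $F_n$ is within $\delta$ of $f^l$. Deleting $\lfloor\varepsilon n\rfloor$ summands at the end of each interval changes the quotients by $O(\varepsilon/h)$. After this deletion, the probability factorizes up to an error $q\,\alpha(\lfloor\varepsilon n\rfloor)$. This error is superexponentially small, because (A3) and monotonicity give $r(k)/k\to\infty$.

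Take $\varepsilon$ to be a small multiple of $\delta h$ and apply Proposition~\ref{prop:BD}. As $\delta\to0$, the upper and lower limits of $\frac1n\log\PP$ of the event both tend to $-h\sum_lI(f^l)$. Since the paths in $\cA$ are uniformly Lipschitz, these events correspond to a base of neighborhoods of $F$ as $m$ and $\delta$ vary. By the local criterion, $F_n$ satisfies an LDP with rate $\sup_mh\sum_lI(f^l)$.

The dyadic difference quotients of $F$ form a bounded martingale on $[1,U]$. They converge almost everywhere at each point of a countable dense subset of $G$, and hence in $\cK$. Call the limit $f_u$; then $F(u)=\int_1^uf_v\,dv$. Since $I$ is convex and lower semicontinuous, Jensen's inequality and Fatou's lemma identify the rate as $\int_1^UI(f_u)du$.

Next take deterministic inputs $Y_k\in\cK$, which may depend on $n$, such that $F_n\to F$ along a sequence of indices. The paths $\theta^n$ are $c_0K_0$-Lipschitz. Let $\phi$ be a limit point. For $z\in G$, the projection gives
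\[
\|\theta_{k+1}-z\|^2\le\|\theta_k-z\|^2-2\epsilon_k\langle Y_k(\theta_k),\theta_k-z\rangle+\epsilon_k^2K_0^2.
\]
Sum over $nu\le k<nv$. Freezing $\theta_k$ and $n\epsilon_k$ on a grid of mesh $h$ causes an error $O(h)$. Letting $n\to\infty$ and then $h\to0$ yields
\[
\|\phi(v)-z\|^2-\|\phi(u)-z\|^2\le-2\int_u^v\frac{c_0}{s}\langle f_s(\phi(s)),\phi(s)-z\rangle\,ds .
\]
Differentiating, for $z$ in a countable dense set, gives \eqref{eq:vi}. Two solutions $\phi,\psi$ with the same control satisfy $\frac{d}{du}\|\phi-\psi\|^2\le2c_0K_0\|\phi-\psi\|^2$, so they coincide. Hence $\theta^n$ converges to the unique solution, which we call $\Psi(F)$.

Every $F\in\cA$ is the limit of such inputs, obtained by averaging $f$ over intervals of length $1/n$. So $\Psi$ is defined on all of $\cA$, and a diagonal argument shows that it is continuous. By compactness of $\cA$, $\|\theta^n-\Psi(F_n)\|_\infty\to0$ uniformly over all inputs. The contraction principle and exponential equivalence \cite[Theorems 4.2.1 and 4.2.13]{DZ98} finish the proof.
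\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:BD} and~\ref{prop:path} show that (a) implies (b) and (c). Suppose the paths obey an LDP with rate function $S$, and put
\[
h(\rho)=\inf\{S(\phi):\|\phi-\theta^*\|_\infty\ge\rho\}.
\]
All limit points of $-\frac1n\log\PP(\tau^n_\rho\le U)$ lie in $[h(\rho),h(\rho+)]$. A monotone function has at most countably many jumps, so (c) implies (d).

Now suppose that (a) fails. Put $\rho_0=1-U^{-c_0}$, and choose $H>7$ and
\[
0<\gamma<\min\Big\{\frac{\rho_0}4,\ \frac{\rho_0}{4c_0(U-1)}\Big\}.
\]
Let $X$ be given by Theorem~\ref{thm:example}. If $S_n/n$ satisfied an LDP, then \eqref{eq:big} and the closed set $\{1\}$ would give $I(1)\le7$. On the other hand, \eqref{eq:small} and the open set $(\gamma,\infty)$ would give $I(1)\ge H$. So (b) fails.

For the algorithm take $\xi=X$, $G=[0,1]$ and $C(\theta,x)=(\theta-x)^2/2$. Then $\theta^*=\E X_0\in(0,\gamma]$, and the projection is inactive for $n\ge c_0$. The path on $[1,U]$ uses $w(n)=\lceil(U-1)n\rceil$ consecutive observations. Fix any $\rho\in[\rho_0/4,\rho_0/2]$.

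If all these observations equal one, then $\theta^n(U)-\theta^*\to(1-\theta^*)\rho_0>\rho$. Let $n$ be the largest integer with $w(n)\le n_m$, so that $n_m/n\to U-1$ as $m\to\infty$. By \eqref{eq:big},
\[
\liminf_n-\tfrac1n\log\PP(\tau^n_\rho\le U)\le7(U-1).
\]

Conversely, an escape must be upward, since $\theta^*<\rho$. As $\theta_{k+1}-\theta_k\le c_0X_k/n$, it requires at least $\rho_0n/(4c_0)$ ones among the $w(n)$ observations. Let $n$ be the largest integer with $w(n)\le N_m$. For large $m$ the required number of ones exceeds $\gamma N_m$. By \eqref{eq:small},
\[
\limsup_n-\tfrac1n\log\PP(\tau^n_\rho\le U)\ge H(U-1).
\]
The escape exponent thus fails to exist on a whole interval of radii. So (d) fails, and with it (c). The noise used is binary and has $\beta(k)\le a(k)$, which proves the last assertion of the theorem.
\end{proof}

\begin{rem}
In this example, the same count of ones and \eqref{eq:all} give
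\[
\PP(\tau^n_\rho\le U)\le e^{-\gamma(U-1)n/48}\quad\text{for all large }n.
\]
So an exponential upper bound of the kind discussed in \cite{YK24} holds, the objective is quadratic, and the noise can mix faster than every exponential rate. Nevertheless, the upper and lower escape exponents differ by a factor of at least $H/7$, where $H$ is arbitrary.
\end{rem}

\end{document}
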